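\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\al}{{\boldsymbol{\alpha}}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}[section]
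\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Deep ReLU Networks with Full-Rank Outputs Are Learnable\\ under Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ReLU networks whose output is a vector, obtained by applying an unknown matrix of full column rank to the hidden units. Ge, Kuditipudi, Li and Wang (2019) learned such networks in polynomial time when there is one hidden layer, there are no biases, and the input distribution is symmetric. They asked for extensions to biases, to general distributions, and to more complicated networks.

We obtain all three extensions in the PAC model. From random examples with noiseless labels, our algorithm learns any ReLU network whose hidden units are affine functions of its input and output. The depth and the input distribution are arbitrary. The running time is polynomial in the dimensions, the depth, and the \emph{logarithms} of the weight bound, the condition number and the inverse accuracy. This covers almost every residual network with no more hidden units than outputs. For one hidden layer we also tolerate Gaussian label noise.

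The starting point is Daniely's recent argument that layerwise training discovers an unknown hierarchy of labels. Here the hierarchy is hidden inside the linear span of the labels, and we show that convex programming can search this span.
\end{abstract}

\section{Introduction}

Efficient algorithms for learning ReLU networks usually assume a shallow network and a Gaussian input, and there are good reasons for this. Assuming local pseudorandom generators, one hidden layer with any superconstant number of units is already hard to learn under arbitrary distributions \cite{DV21}. With one more layer the problem is hard for Gaussian inputs, even after the weights are randomly perturbed \cite{DSV23}.

These lower bounds concern networks with one output. A network with many outputs discloses more about its computation. Ge, Kuditipudi, Li and Wang \cite{GKLW19} and Bakshi, Jayaram and Woodruff \cite{BJW19} considered the model
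\begin{equation}\label{eq:two_layer_intro}
\y=A\,\relu(W\x),
\end{equation}
in which both matrices are unknown and $A$ has full column rank. They gave polynomial time algorithms for non-degenerate symmetric inputs and for Gaussian inputs, respectively. The open problems listed in \cite{GKLW19} include adding biases, handling more general distributions, and handling more complicated networks. To the best of our knowledge, no polynomial time algorithm for arbitrary distributions was known, even for \eqref{eq:two_layer_intro}.

In this paper we show that the rank assumption alone suffices, at every depth. Call a network \emph{exposed} if each hidden unit equals some unknown affine function of the input and the output. Model \eqref{eq:two_layer_intro} is exposed. So is a residual network whose units write to the residual stream in linearly independent directions. We prove that exposed networks are PAC learnable in polynomial time under every distribution on a bounded domain (Theorem \ref{thm:main}). No margin, independence or rank condition is imposed on the incoming weights of the units.

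Our approach comes from Daniely's work on hierarchical models \cite{Dan26}. There, each label is a simple function of the input or of lower labels, in an order unknown to the learner. Every layer is trained on the predictions of the previous one. The order is never needed, because the lowest label that is not yet known can always be learned next, once additional layers have sharpened the labels below it. Daniely also observes that the labels need not be the gates of the underlying circuit, provided that the gates can be reconstructed from them linearly.

Two obstacles prevent a direct application of this argument. First, every output of an exposed network may mix units from all depths, so no label is simple. Some \emph{linear combination} of the labels is simple, but we have to find it. Second, the ReLU functions do not form a convex set, so looking for a combination that equals a ReLU is a non-convex problem.

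We overcome both without ever identifying a unit. If $h=\relu(u)$, then $h$ is the larger root of the equation $h(h-u)=0$. In an exposed network this is a quadratic equation in the input and the output, and all such equations can be imposed at once by linear algebra. Given a combination of the labels, we predict it to be \emph{as large as a semidefinite relaxation of these equations allows}. The true label is feasible, so the prediction errs only upward, and its error is therefore a convex function of the combination. This error is small at the lowest unit that is not yet known. Convex minimization thus finds some combination, not necessarily a unit, that we can now predict better than before. A determinant measures the progress and bounds the number of layers.

We stress that the algorithm predicts and does not recover the weights, which an arbitrary distribution need not determine. Its tolerance to label noise decays exponentially with the depth. For one hidden layer we handle Gaussian noise of any polynomial magnitude (Theorem \ref{thm:noise}).

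\paragraph{Related Work}
The closest results are \cite{GKLW19,BJW19}. Under their distributional assumptions they recover the weights and allow mean-zero noise. For arbitrary inputs, the algorithm of \cite{BJW19} takes time exponential in the number of hidden units. Wang et al.\ \cite{WHLC22} use convex programming for a single residual block with nonnegative inner weights. Under arbitrary distributions, a single ReLU is efficiently learnable \cite{KKKS11}, and kernel methods learn bounded-norm networks in time exponential in the inverse accuracy \cite{GKKT17}. For deep ReLU networks on Gaussian inputs, the algorithms of \cite{CKM21} and, with queries, \cite{DKKTZ23} are exponential in the size of the network. Layerwise training has recently been analyzed for several hierarchical targets \cite{Dan26,RDKL26,RWL26}. These results do not cover ReLU units that are mixed by an unknown matrix.

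Several of our ingredients have appeared elsewhere. Linearizing a quadratic condition on a combination of outputs is the basis of the ``pure neuron detector'' of \cite{GKLW19}. Learning the polynomials that vanish on a sample goes back at least to \cite{VMS05}, and Marx et al.\ \cite{MPWHL21} reconstruct a function from the moment matrix of its graph. The semidefinite relaxation of $h(h-u)=0$ was used in \cite{RSL18} to verify networks with known weights. Our convex loss has the form of the structured perceptron loss \cite{Col02}. The determinant argument is the one used for barycentric spanners \cite{AK04}.

\section{Notation and Preliminaries}

Vectors are written in bold, and $(\x|\y)$ is the concatenation of $\x$ and $\y$. For matrices we write $\inner{Q,Z}=\sum_{a,b}Q_{ab}Z_{ab}$, and $\|\cdot\|_F$ is the corresponding norm. The pseudoinverse of $A$ is $A^+$. The \emph{weight} of an affine function is the sum of the absolute values of its coefficients, including the constant term. Running times count bit operations.

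\subsection{Moment Matrices}
Let $\ck$ be the set of symmetric matrices $X$, indexed by $\{0,\ldots,k\}$, such that
\[
X\succeq 0,\qquad X_{00}=1,\qquad X_{ii}\le 1\ \text{ for } i\in[k].
\]
Let $\mu(X)=(X_{01},\ldots,X_{0k})\in[-1,1]^k$. If $\be\in[-1,1]^k$ then $(1|\be)(1|\be)^\top\in\ck$. Conversely, every $X\in\ck$ equals $\E(1|\tilde\be)(1|\tilde\be)^\top$ for some random vector $\tilde\be$. For instance, take the Gaussian with mean $\mu(X)$ whose covariance is the Schur complement of $X_{00}$.

\subsection{Convex Minimization}
We use the ellipsoid method in the following form, which follows from \cite[Theorem 4.3.13]{GLS88}.

\begin{fact}\label{fact:gls}
Let $C\subset\reals^p$ be a compact convex set that contains a given ball of radius $r_0$, lies in a given ball of radius $R_0$, and has a polynomial time membership test. Let $F:\reals^p\to\reals$ be convex and $L$-Lipschitz, and computable at rational points to any number of bits in polynomial time. Then a deterministic algorithm finds a rational point within distance $\zeta$ of $C$ whose value is within $\zeta$ of $\min_C F$. Its running time is polynomial in the input length and in $\log(LR_0/(r_0\zeta))$.
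\end{fact}

This applies to $\ck$, with the entries on and above the diagonal, other than $X_{00}$, as coordinates. Indeed, these entries lie in $[-1,1]$, and $\ck$ contains the ball of radius $1/4$ around $\mathrm{diag}(1,\frac12,\ldots,\frac12)$.

\section{Exposed Networks}

Fix an instance space $\cx\subseteq[-1,1]^d$ and a number of outputs $k$, and put $n=1+d+k$. It is convenient to let each unit compute a maximum of two affine functions.

\begin{definition}[network]
An $(r,M)$-network is a finite set of units, each with a level $\ell(j)\in[r]$. Unit $j$ computes $h_j=\max(a_j,a'_j)$, where $a_j$ and $a'_j$ are affine functions, of weight at most $M$, of the input and of units of lower levels. A list of $k$ units forms the output $\f:\cx\to\reals^k$.
\end{definition}

A ReLU is the case $a'_j=0$, and an affine output unit is the case $a'_j=a_j$. Leaky ReLUs and absolute values are covered as well. Throughout, $M\ge 2$ is an integer. By induction on the level, $|h_j(\x)|\le M^{\ell(j)}$.

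\begin{definition}[exposed network]
An $(r,M)$-network is \emph{exposed} if for every unit $j$ there is an affine function $g_j$ of weight at most $M$ with $h_j(\x)=g_j(\x,\f(\x))$ for all $\x\in\cx$.
\end{definition}

For the $i$'th output unit we always take $g_j(\x,\y)=y_i$. The learner knows $r$ and $M$. It does not know the architecture, the weights, the functions $g_j$, or the distribution $\cd$ on $\cx$.

\begin{example}[one hidden layer]\label{ex:two}
Let $\f(\x)=A\,\relu(W\x+\bb)$, where $A$ has full column rank. The hidden layer equals $A^+\f(\x)$. Hence $\f$ is computed by an exposed $(2,M)$-network whenever $M$ bounds the sum of the absolute values of the entries of each of $A$, $A^+$ and $(W|\bb)$.
\end{example}

\begin{example}[residual networks]\label{ex:res}
Let $\x_0=E\x\in\reals^k$ for a matrix $E$, and for $\ell\in[L]$ let
\[
\bh_\ell=\relu(W_\ell\x_{\ell-1}+\bb_\ell),\qquad \x_\ell=\x_{\ell-1}+A_\ell\bh_\ell .
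\]
Set $\f(\x)=\x_L$, and suppose that $A=(A_1|\cdots|A_L)$ has full column rank. Then
\[
(\bh_1|\cdots|\bh_L)=A^+(\f(\x)-E\x).
\]
Hence the network is an exposed $(L+1,M)$-network, where $M$ is polynomial in $n$ and in the largest magnitude of a weight, a bias, or an entry of $A^+$.
\end{example}

The rank condition is generic when the number $N$ of hidden units is at most $k$. Suppose that we add independent $\mathcal N(0,\nu^2)$ noise to the entries of an arbitrary $A$. Given the other columns, the component of column $j$ along a unit vector orthogonal to them is a Gaussian of variance $\nu^2$. So w.p.\ at least $1-\delta$, every column is at distance at least $\nu\delta/N$ from the span of the others. The rows of $A^+$ then have norm at most $N/(\nu\delta)$.

\subsection{Gaussian Label Noise}
Our main result assumes accurate labels. For one hidden layer, the same method gives the following.

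\begin{theorem}\label{thm:noise}
Let $\f$ and $M$ be as in Example \ref{ex:two}, and let $\cd$ be any distribution on $[-1,1]^d$. Suppose that the labels are $\f(\x)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma$ is known and $M\ge\max(n,\sigma)$. There is an algorithm that runs in time $\poly(M,1/\epsilon,1/\delta)$ and w.p.\ at least $1-\delta$ returns an efficiently computable $\hat\f$ with $\E_{\x\sim\cd}\|\hat\f(\x)-\f(\x)\|_1\le\epsilon$.
\end{theorem}

\section{Algorithm and Main Result}\label{sec:alg}

Fix an accuracy $\xi\in(0,1]$ such that $1/\xi$ is an integer, and define
\begin{equation}\label{eq:params}
Y=2M^r,\qquad \rho=100kM,\qquad \tau=\frac{\xi}{2\rho^r},\qquad \eta=\frac{\tau^2}{640\,n^3M^4Y},\qquad \Lambda=r\log(nM)+\log\frac1\xi .
\end{equation}
Note that $\log(Y/\eta)=O(\Lambda)$. The sample consists of pairs $(\x^t,\y^t)$, $t\in[m]$, with $\|\y^t-\f(\x^t)\|_\infty\le\eta$. A bar over a vector means that its coordinates are rounded down to multiples of $\eta$. The algorithm uses only the vectors $\z^t=(1|\bar\x^t|\bar\y^t)\in\reals^n$, which satisfy
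\begin{equation}\label{eq:rounding}
\|\z^t-(1|\x^t|\f(\x^t))\|_\infty\le 2\eta,\qquad \|\z^t\|_\infty\le Y .
\end{equation}

We first summarize the quadratic equations that nearly hold on the sample. The next lemma is proved in Section \ref{sec:more}.

\begin{lemma}\label{lem:spanner}
In time $\poly(m,n,\Lambda)$ one can find a basis $S$ of $\reals^{n\times n}$ with the following properties. Each element of $S$ is either $\eta$ times a standard basis matrix or one of the matrices $\z^t(\z^t)^\top$. The coordinates of every $\z^t(\z^t)^\top$ in this basis lie in $[-2,2]$.
\end{lemma}

Let $\|Z\|_S$ be the largest absolute value of a coordinate of $Z$ in this basis.

We now describe the predictor, which is a stack of layers. To each depth of the stack we attach an invertible matrix $T\in\reals^{k\times k}$, whose rows are combinations of the labels. On input $\x$, the state at this depth is a vector $\bs\in\reals^k$ that estimates $T\y$. Let $J=J(T,\x,\bs)$ be the $n\times(k+1)$ matrix that satisfies
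\[
J(1|\be)=\left(1\,\middle|\,\x\,\middle|\,T^{-1}(\bs+\be)\right)\qquad\text{for all }\be\in\reals^k .
\]
For $\al\in\reals^k$ define the \emph{envelope}
\begin{equation}\label{eq:envelope}
\phi_{T,\al}(\x,\bs)=\max_{X\in\ck}\left\{\inner{\al,\mu(X)}-\frac1{16}\left\|JXJ^\top\right\|_S\right\}.
\end{equation}
Let $\tilde\phi_{T,\al}$ be a multiple of $\frac18$ within $\frac18$ of $\phi_{T,\al}$, computed by a fixed deterministic procedure (Fact \ref{fact:gls}) and then clipped to $[-3k,3k]$.

A \emph{layer} is a pair $(i,\al)$, where $\al\in[-2,2]^k$, $|\alpha_i|=2$, and the coordinates of $\al$ are multiples of $\frac1{32k}$. It changes only the $i$'th coordinate of $\bs$ and then the $i$'th row of $T$:
\begin{equation}\label{eq:layer}
s_i\leftarrow\inner{\al,\bs}+\tilde\phi_{T,\al}(\bar\x,\bs),\qquad T_{i\cdot}\leftarrow\al^\top T .
\end{equation}
The predictor $\hat\f$ starts with $T=I/Y$ and $\bs=0$, applies its layers in order, and returns $T^{-1}\bs$.

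During training, let $\bs^t$ be the state reached on $\x^t$ by the layers built so far, and let $\be^t=T\bar\y^t-\bs^t$. Thus $\z^t=J(T,\bar\x^t,\bs^t)(1|\be^t)$. The objective for the next layer is
\begin{equation}\label{eq:objective}
F(\al)=\max\left\{\tau\|T^\top\al\|_\infty,\ \max_{t\in[m]}\left(\phi_{T,\al}(\bar\x^t,\bs^t)-\inner{\al,\be^t}\right)\right\}.
\end{equation}
It is a maximum of affine functions of $\al$, and hence convex.

\begin{algorithm}\label{alg:main}
Compute $S$, start with no layers, and repeat the following steps.
\begin{enumerate}
\item On each facet $\{\al\in[-2,2]^k:\alpha_i=\pm2\}$, find a layer $(i,\al)$ that minimizes $F$ over the facet up to an additive $\frac18$. Estimate $F(\al)$ up to an additive $\frac18$.
\item If one of these $2k$ estimates is at most $\frac38$, append the corresponding layer. Otherwise stop and return $\hat\f$.
\end{enumerate}
\end{algorithm}

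\begin{theorem}[Main]\label{thm:main}
Let $\f$ be computed by an exposed $(r,M)$-network, and let $\cd$ be any distribution on $\cx$. Assume that
\begin{itemize}
\item $\x^1,\ldots,\x^m$ are i.i.d.\ from $\cd$, where $m\ge C\left(n^3\Lambda+\log(1/\delta)\right)/\epsilon$ for a universal constant $C$;
\item $\|\y^t-\f(\x^t)\|_\infty\le\eta$ for all $t$, and the labels are otherwise arbitrary.
\end{itemize}
Then Algorithm \ref{alg:main} runs in time $\poly(m,n,\Lambda)$, its output $\hat\f$ is computable in time $\poly(n,\Lambda)$, and w.p.\ at least $1-\delta$,
\[
\Pr_{\x\sim\cd}\left(\|\hat\f(\x)-\f(\x)\|_\infty>\xi\right)\le\epsilon .
\]
\end{theorem}

Together with Example \ref{ex:res} and the discussion after it, this gives the following.

\begin{corollary}
Consider the residual networks of Example \ref{ex:res}, of any depth, with weights and biases of magnitude at most $2^{\poly(n)}$. Under every distribution on $[-1,1]^d$, they are learnable to accuracy $\xi=2^{-\poly(n)}$ in time $\poly(n,1/\epsilon,\log(1/\delta))$ in each of the following cases.
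\begin{itemize}
\item $A$ has full column rank, and its smallest singular value is at least $2^{-\poly(n)}$.
\item There are at most $k$ hidden units, and $A$ is an arbitrary matrix perturbed by Gaussian noise of variance $2^{-\poly(n)}$.
\end{itemize}
\end{corollary}

\section{Proof of Theorem \ref{thm:main}: Finding a Hierarchy in the Span of the Labels}

The main work is to show that the algorithm fits the sample with few layers.

\begin{theorem}[Main, on the sample]\label{thm:sample}
Let $\f$ be computed by an exposed $(r,M)$-network, and assume that $\|\y^t-\f(\x^t)\|_\infty\le\eta$ for all $t$. Then Algorithm \ref{alg:main} meets the time bounds of Theorem \ref{thm:main}, and returns a predictor with at most $D=k\log_2(kY/\tau)$ layers such that $\|\hat\f(\x^t)-\f(\x^t)\|_\infty\le\xi$ for all $t$.
\end{theorem}

Theorem \ref{thm:main} then follows by Occam's razor \cite{BEHW87}. A predictor is determined by $S$ and its layers. There are at most $n^2+(2Y/\eta+1)^n$ options for each of the $n^2$ elements of $S$, and at most $k(128k+1)^k$ options for each layer. Since $D=O(k\Lambda)$, the output belongs to a fixed family of $2^{O(n^3\Lambda)}$ functions. A function that is more than $\xi$ away from $\f$ with probability above $\epsilon$ fits all $m$ points w.p.\ at most $e^{-\epsilon m}$. A union bound completes the argument.

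To prove Theorem \ref{thm:sample}, we express the network in terms of what the learner sees. Identify an affine function of $(\x,\y)$ with the vector $\bw\in\reals^n$ for which it equals $\inner{\bw,(1|\x|\y)}$. Let $\bg_j$ represent $g_j$. Let $\ba_j$ and $\ba'_j$ represent $a_j$ and $a'_j$ after each unit $h_{j'}$ in them is replaced by $g_{j'}$. Then $\|\bg_j\|_1\le M$ and $\|\ba_j\|_1,\|\ba'_j\|_1\le M^2$. The quadratic equation of unit $j$ is given by the matrix
\[
Q_j=(\bg_j-\ba_j)(\bg_j-\ba'_j)^\top .
\]

For $\bw\in\reals^n$, let $\bw_y\in\reals^k$ consist of its last $k$ coordinates. Given $T$, define
\[
\beta(\bw)=(T^{-1})^\top\bw_y,\qquad \omega(\bw)=\|\beta(\bw)\|_1 .
\]
For all $\be,\be'\in\reals^k$ we have
\begin{equation}\label{eq:beta}
\inner{\bw,J(1|\be')-J(1|\be)}=\inner{\beta(\bw),\be'-\be}.
\end{equation}
So $\omega(\bw)$ is our uncertainty about $\inner{\bw,\z}$ when we know $\x$ and know each coordinate of $T\y$ to within $1$. It is a seminorm, and it vanishes on functions of $\x$ alone. Therefore
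\begin{equation}\label{eq:width}
\omega(\ba_j),\ \omega(\ba'_j)\ \le\ M\max_{j':\,\ell(j')<\ell(j)}\omega(\bg_{j'}),
\end{equation}
where an empty maximum is $0$.

We call a stage of the algorithm \emph{valid} if $T$ is invertible, its entries have magnitude at most $1/\tau$, and $\|\be^t\|_\infty\le1$ for all $t$. We call unit $j$ \emph{known} if $\omega(\bg_j)\le\tau\rho^{\ell(j)}$. The proof has three steps.
\begin{enumerate}
\item Lemma \ref{lem:valid} shows that every appended layer preserves validity and doubles $|\det T|$.
\item Lemma \ref{lem:progress} shows that the algorithm does not stop while some unit is unknown. These two lemmas imply the theorem.
\item We prove Lemma \ref{lem:progress} by showing that the envelope nearly computes the lowest unknown unit.
\end{enumerate}

At a valid stage we may substitute $X=(1|\be^t)(1|\be^t)^\top$ in \eqref{eq:envelope}. Then $JXJ^\top=\z^t(\z^t)^\top$, so Lemma \ref{lem:spanner} gives
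\begin{equation}\label{eq:lower}
\phi_{T,\al}(\bar\x^t,\bs^t)\ge\inner{\al,\be^t}-\frac18\qquad\text{for all }\al\text{ and }t .
\end{equation}

\begin{lemma}\label{lem:valid}
If the current stage is valid and a layer is appended, then the next stage is valid and $|\det T|$ doubles.
\end{lemma}
\begin{proof}
An appended layer $(i,\al)$ has $F(\al)\le\frac12$. Hence the new row $\al^\top T$ has entries of magnitude at most $\frac1{2\tau}$. The determinant is multiplied by $\alpha_i=\pm2$. By \eqref{eq:objective} and \eqref{eq:lower},
\[
\left|\phi_{T,\al}(\bar\x^t,\bs^t)-\inner{\al,\be^t}\right|\le\frac12 .
\]
Since $|\inner{\al,\be^t}|\le2k$, no clipping occurs on the sample. By \eqref{eq:layer}, the new value of $e^t_i$ is $\inner{\al,\be^t}-\tilde\phi_{T,\al}(\bar\x^t,\bs^t)$, which has magnitude at most $\frac58$. The other coordinates of $\be^t$ do not change.
\end{proof}

\begin{lemma}\label{lem:progress}
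If the current stage is valid and some unit is not known, then there is $\al$ with $\|\al\|_\infty=2$ and $F(\al)\le\frac18$.
\end{lemma}

We postpone the proof of this lemma and first deduce the theorem.

\begin{proof}(of Theorem \ref{thm:sample})
The initial stage is valid by \eqref{eq:rounding}, so all stages are valid by Lemma \ref{lem:valid}. Initially $|\det T|=Y^{-k}$, and at a valid stage $|\det T|\le(k/\tau)^k$. Hence at most $D$ layers are appended.

If the minimum of $F$ on some facet is at most $\frac18$, then the estimate for that facet is at most $\frac38$, and the algorithm continues. So by Lemma \ref{lem:progress}, all units are known when it stops. Let $j$ be the $i$'th output unit. Then $\beta(\bg_j)$ is the $i$'th row of $T^{-1}$, and
\[
|\bar y^t_i-\hat f_i(\x^t)|=|(T^{-1}\be^t)_i|\le\omega(\bg_j)\le\tau\rho^r=\frac\xi2 .
\]
By \eqref{eq:rounding}, $|\hat f_i(\x^t)-f_i(\x^t)|\le\xi/2+2\eta\le\xi$.

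It remains to bound the running time. After $p\le D$ layers, the entries of $T$ are multiples of $Y^{-1}(32k)^{-p}$ and have magnitude at most $1/\tau$. On any input, the entries of $\bs$ are multiples of $(32k)^{-p}$, and because of the clipping they have magnitude at most $(5k)^p$. So $T$, $T^{-1}$ and $J$ have $\poly(n,\Lambda)$ bits. Thus \eqref{eq:envelope} maximizes an explicit concave $2^{\poly(n,\Lambda)}$-Lipschitz function over $\ck$. By Fact \ref{fact:gls}, we can compute $\phi$, and hence $F$, to any number of bits in polynomial time.

At a valid stage, $F$ is $2$-Lipschitz with respect to $\|\cdot\|_1$, because $\|\mu(X)-\be^t\|_\infty\le2$ and the entries of $\tau T$ lie in $[-1,1]$. To implement step 1, apply Fact \ref{fact:gls} to each facet with $\zeta=\frac1{100k}$, and round the result to the nearest grid point of the facet. This exceeds the minimum by at most $\zeta+2k\left(\zeta+\frac1{64k}\right)<\frac18$.
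\end{proof}

For Lemma \ref{lem:progress} we need two facts. The first says that the norm $\|\cdot\|_S$ enforces the equations of all the units, although the learner does not know them.

\begin{lemma}\label{lem:quadrics}
For every unit $j$, every $t\in[m]$ and every $Z\in\reals^{n\times n}$,
\begin{itemize}
\item $\left|\inner{\bg_j,\z^t}-\max\left(\inner{\ba_j,\z^t},\inner{\ba'_j,\z^t}\right)\right|\le4M^2\eta$;
\item $|\inner{Q_j,Z}|\le8n^2M^4Y\eta\,\|Z\|_S$.
\end{itemize}
\end{lemma}
\begin{proof}
The difference in the first item vanishes at $(1|\x^t|\f(\x^t))$. By \eqref{eq:rounding}, at $\z^t$ it is at most $2\eta(M+M^2)\le4M^2\eta$.

For the second item, it suffices to show that $|\inner{Q_j,B}|\le8M^4Y\eta$ for each of the $n^2$ matrices $B\in S$. If $B=\z^t(\z^t)^\top$, then
\[
\inner{Q_j,B}=\inner{\bg_j-\ba_j,\z^t}\inner{\bg_j-\ba'_j,\z^t}.
\]
One factor has magnitude at most $4M^2\eta$ by the first item, and the other at most $2M^2Y$. If $B$ is $\eta$ times a standard basis matrix, then $|\inner{Q_j,B}|\le4M^4\eta$.
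\end{proof}

The second fact says that a moment matrix which satisfies the equation of a unit cannot place that unit much above the larger root.

\begin{lemma}\label{lem:root}
Let $J=J(T,\x,\bs)$, $\be\in[-1,1]^k$ and $\z=J(1|\be)$. Let $\bg,\ba,\ba'\in\reals^n$ and $Q=(\bg-\ba)(\bg-\ba')^\top$. Then for every $X\in\ck$,
\[
\inner{\beta(\bg),\mu(X)-\be}\le\max\left(\inner{\ba,\z},\inner{\ba',\z}\right)-\inner{\bg,\z}+2\omega(\ba)+2\omega(\ba')+\sqrt{\left|\inner{Q,JXJ^\top}\right|}.
\]
\end{lemma}
\begin{proof}
Write $X=\E(1|\tilde\be)(1|\tilde\be)^\top$ and $\tilde\z=J(1|\tilde\be)$, so that $JXJ^\top=\E\tilde\z\tilde\z^\top$. Each $\tilde e_i-e_i$ has $L^2$ norm at most $2$. By \eqref{eq:beta} and the triangle inequality,
\begin{equation}\label{eq:l2}
\left\|\inner{\bw,\tilde\z-\z}\right\|_{L^2}\le2\omega(\bw)\qquad\text{for all }\bw\in\reals^n .
\end{equation}
Let $\bu=(\ba-\ba')/2$, $\bv=(\ba+\ba')/2$ and $q=\inner{Q,JXJ^\top}$. Then
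\[
q=\E\left[\inner{\bg-\ba,\tilde\z}\inner{\bg-\ba',\tilde\z}\right]=\E\inner{\bg-\bv,\tilde\z}^2-\E\inner{\bu,\tilde\z}^2 .
\]
Using \eqref{eq:l2} we get
\begin{align*}
\E\inner{\bg-\bv,\tilde\z}&\le\sqrt{\E\inner{\bu,\tilde\z}^2+q}\ \le\ |\inner{\bu,\z}|+2\omega(\bu)+\sqrt{|q|},\\
\E\inner{\bv,\tilde\z}&\le\inner{\bv,\z}+2\omega(\bv).
\end{align*}
Add these inequalities. By \eqref{eq:beta}, the left side becomes $\inner{\bg,\z}+\inner{\beta(\bg),\mu(X)-\be}$. On the right side, $\inner{\bv,\z}+|\inner{\bu,\z}|=\max(\inner{\ba,\z},\inner{\ba',\z})$ and $\omega(\bu)+\omega(\bv)\le\omega(\ba)+\omega(\ba')$.
\end{proof}

The uncertainty about lower units enters this bound linearly. The square root falls only on the violation of the equation, which does not accumulate from layer to layer. This is why polynomially many bits suffice at any depth.

\begin{proof}(of Lemma \ref{lem:progress})
Let $j$ be a unit of the lowest level among those that are not known, and put $\theta=\tau\rho^{\ell(j)-1}\ge\tau$. Then $\omega(\bg_j)>\rho\theta$. All units of lower levels are known, so \eqref{eq:width} gives $\omega(\ba_j),\omega(\ba'_j)\le M\theta$. Define
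\[
\gamma=\frac2{\|\beta(\bg_j)\|_\infty}\le\frac{2k}{\omega(\bg_j)}\le\frac{2k}{\rho\theta}=\frac1{50M\theta},\qquad\al=\gamma\beta(\bg_j).
\]
Then $\|\al\|_\infty=2$. As $T^\top\al=\gamma(\bg_j)_y$, the first term of $F(\al)$ is at most $\tau\gamma M\le\frac1{50}$.

For the second term, fix $t$. Let $X$ attain the maximum in the definition of $\phi_{T,\al}(\bar\x^t,\bs^t)$, and let $Z=JXJ^\top$. By \eqref{eq:lower},
\[
\frac1{16}\|Z\|_S\le\inner{\al,\mu(X)-\be^t}+\frac18\le4k+\frac18\le5n .
\]
Lemma \ref{lem:quadrics} and \eqref{eq:params} now give $|\inner{Q_j,Z}|\le640n^3M^4Y\eta=\tau^2$. We also have $4M^2\eta\le\tau$. By Lemma \ref{lem:root} and the first item of Lemma \ref{lem:quadrics},
\begin{align*}
\phi_{T,\al}(\bar\x^t,\bs^t)-\inner{\al,\be^t}&\le\gamma\inner{\beta(\bg_j),\mu(X)-\be^t}\\
&\le\gamma\left(\tau+4M\theta+\tau\right)\ \le\ 6M\theta\gamma\ \le\ \frac6{50}\ <\ \frac18 .\qedhere
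\end{align*}
\end{proof}

\section{Conclusion and Future Work}

We showed that a ReLU network is efficiently learnable whenever its input and output determine its hidden units linearly. We draw two conclusions.

\begin{itemize}
\item \textbf{Outputs can replace distributional assumptions.} A generic residual network with as many outputs as hidden units is learnable at any depth and under any distribution. Some restriction on the number of unexposed units is needed, since by \cite{DV21} any superconstant number of them can make learning hard.
\item \textbf{A hierarchy need not be visible in the labels.} The layerwise argument of \cite{Dan26} survives an unknown linear mixing of all the levels. The learner never has to undo the mixing.
\end{itemize}

Several questions remain.
\begin{itemize}
\item Can a constant number of unexposed units be handled in polynomial time?
\item Is there an analogue for activations, such as the sigmoid, that satisfy no polynomial equation?
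\item Can gradient descent on a standard architecture replace the semidefinite layers?
\end{itemize}

Finally, we list the limitations of our results. The predictor is not a ReLU network, and the polynomials in the running time are large. Theorem \ref{thm:main} tolerates label errors of size $\xi^2(nM)^{-O(r)}$, which is inverse polynomial only at constant depth. Theorem \ref{thm:noise} requires Gaussian noise of known variance, whereas \cite{GKLW19} allow general mean-zero noise for symmetric inputs. Lastly, in a deep network without skip connections the early layers are typically not exposed, and our results do not apply to it.

\section{More Preliminaries}\label{sec:more}

\subsection{Barycentric Spanners}
The following is the exchange procedure of \cite{AK04}.

\begin{proof}(of Lemma \ref{lem:spanner})
Start with $\eta$ times the standard basis of $\reals^{n\times n}$. As long as some $\z^t(\z^t)^\top$ has a coordinate of magnitude larger than $2$, put it in place of the corresponding basis element. Each exchange more than doubles the absolute determinant of the basis. This determinant starts at $\eta^{n^2}$. Every basis element has Frobenius norm at most $nY^2$, so by Hadamard's inequality the determinant never exceeds $(nY^2)^{n^2}$. Hence there are $O(n^2\Lambda)$ exchanges. Each one requires solving at most $m$ linear systems with $O(\Lambda)$-bit entries.
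\end{proof}

\subsection{Moments under Gaussian Noise}
Consider the scaled Hermite polynomials
\[
P_0=1,\quad P_1(y)=y,\quad P_2(y)=y^2-\sigma^2,\quad P_3(y)=y^3-3\sigma^2y,\quad P_4(y)=y^4-6\sigma^2y^2+3\sigma^4 .
\]
A direct calculation shows that
\begin{equation}\label{eq:hermite}
\E_{y\sim\mathcal N(c,\sigma^2)}P_p(y)=c^p\qquad\text{for }0\le p\le4 .
\end{equation}

\section{Noisy Labels and Proof of Theorem \ref{thm:noise}}

With one hidden layer, each output is approximately a difference of two envelopes. These can be learned from averages alone, and averages are insensitive to the noise. Assume that $\epsilon\le1$, and let
\[
\kappa=\frac\epsilon{8n^2},\qquad\lambda=\frac{\kappa^6}{(12M^5)^4}.
\]
In this section $\z=(1|\x|\f(\x))$ with $\x\sim\cd$, and $J=J(I/M^2,\x,0)$. As $\|\f(\x)\|_\infty\le M^2$, we have $\z=J(1|\be)$ for $\be=\f(\x)/M^2\in[-1,1]^k$.

\subsection{A Norm that Enforces the Equations}
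View $n\times n$ matrices as vectors, and let $G$ be the second moment matrix of $\z\z^\top$. Each entry of $G$ is the expectation of a monomial of degree at most $4$ in $(\x,\f(\x))$. Replace each power $f_i(\x)^p$ in this monomial by $P_p(y_i)$. By \eqref{eq:hermite} and the independence of the noise coordinates, the result is an unbiased estimator, and its variance is $\poly(M)$. By Chebyshev's inequality, $\poly(M,1/\lambda,1/\delta)$ examples give, w.p.\ $1-\delta/2$, a symmetric estimate $\hat G$ within $\lambda$ of $G$ in spectral norm. We condition on this event and put $H=\hat G+2\lambda I$, so that
\[
G+\lambda I\preceq H\preceq G+3\lambda I .
\]
Define $\|Z\|_H=\inner{Z,H^{-1}Z}^{1/2}$. Then
\begin{equation}\label{eq:leverage}
\E\|\z\z^\top\|_H\le\sqrt{\mathrm{tr}(H^{-1}G)}\le n .
\end{equation}
If $\inner{Q,\z\z^\top}=0$ for all $\x$, then $\inner{Q,GQ}=0$, and Cauchy--Schwarz gives
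\begin{equation}\label{eq:enforce}
|\inner{Q,Z}|\le\sqrt{3\lambda}\,\|Q\|_F\|Z\|_H\qquad\text{for all }Z .
\end{equation}

\subsection{A Difference of Two Envelopes}
For $\bc\in\reals^k$ define
\[
\psi_\bc(\x)=\max_{X\in\ck}\left\{M^2\inner{\bc,\mu(X)}-\kappa\|JXJ^\top\|_H\right\},\qquad R(\bc)=\E\left[\psi_\bc(\x)-\inner{\bc,\f(\x)}\right].
\]
The function $R$ is convex. Substituting $X=(1|\be)(1|\be)^\top$ gives
\begin{equation}\label{eq:lower_noise}
\psi_\bc(\x)\ge\inner{\bc,\f(\x)}-\kappa\|\z\z^\top\|_H .
\end{equation}
Together with \eqref{eq:leverage}, this implies
\begin{equation}\label{eq:l1}
\E\left|\psi_\bc(\x)-\inner{\bc,\f(\x)}\right|\le R(\bc)+2\kappa n .
\end{equation}
Let $\mathbf 1_i$ be the $i$'th standard basis vector of $\reals^k$.

\begin{lemma}\label{lem:dc}
For every $i\in[k]$ there is $\bc^*$ with $\|\bc^*\|_1\le M^2$, $R(\bc^*)\le\kappa$ and $R(\bc^*+\mathbf 1_i)\le\kappa$.
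\end{lemma}
\begin{proof}
For $j\ge1$ let $\bc_j$ be the $j$'th row of $A^+$, so that $\inner{\bc_j,\f(\x)}$ is the $j$'th hidden unit. Let $\bc_0=\mathbf 1_i-\sum_{j\ge1}A_{ij}\bc_j$, so that $\inner{\bc_0,\f(\x)}=0=\max(0,0)$. Thus, for every $j\ge0$, the function $\inner{\bc_j,\f(\x)}$ is the maximum of two affine functions of $\x$ alone. Let $Q_j$ be the matrix of the corresponding quadratic equation, as in Lemma \ref{lem:root}. Then $\inner{Q_j,\z\z^\top}=0$ and $\|Q_j\|_F\le4M^4$. By Lemma \ref{lem:root} and \eqref{eq:enforce}, for all $X\in\ck$,
\begin{equation}\label{eq:unit_noise}
\inner{\bc_j,M^2\mu(X)-\f(\x)}\le\left(4M^4\sqrt{3\lambda}\,\|JXJ^\top\|_H\right)^{1/2}.
\end{equation}
Define
\[
\bc^*=\sum_{j\ge1}\max(-A_{ij},0)\,\bc_j,\qquad\text{so that}\qquad\bc^*+\mathbf 1_i=\bc_0+\sum_{j\ge1}\max(A_{ij},0)\,\bc_j .
\]
Then $\|\bc^*\|_1\le M^2$. Let $\bc$ be either of these two vectors. It has $\|\bc\|_1\le2M^2$, and it is a nonnegative combination of the $\bc_j$ whose coefficients sum to at most $2M$.

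Let $X$ attain the maximum in $\psi_\bc(\x)$. By \eqref{eq:lower_noise},
\[
\|JXJ^\top\|_H\le\frac{4M^4}\kappa+\|\z\z^\top\|_H ,
\]
and by \eqref{eq:leverage} the expectation of the right side is at most $5M^4/\kappa$. Now \eqref{eq:unit_noise} and Jensen's inequality give
\[
R(\bc)\le2M\left(\frac{20M^8\sqrt{3\lambda}}\kappa\right)^{1/2}\le\frac{12M^5\lambda^{1/4}}{\sqrt\kappa}=\kappa .\qedhere
\]
\end{proof}

\begin{proof}(of Theorem \ref{thm:noise})
The noise has mean zero, so
\[
R(\bc)-R(0)=\E\left[\psi_\bc(\x)-\psi_0(\x)\right]-\inner{\bc,\E\y}.
\]
For each $\x$, the function $\bc\mapsto\psi_\bc(\x)-\psi_0(\x)$ is convex, vanishes at $0$, and is $M^2$-Lipschitz with respect to $\|\cdot\|_1$. Take a fresh sample of size $\poly(M,1/\epsilon,1/\delta)$. Apply Hoeffding's inequality on a grid of $\poly(M/\epsilon)^k$ points for the first term, and Chebyshev's inequality for $\E\y$. It follows that w.p.\ $1-\delta/2$ the empirical version of $R(\bc)-R(0)$ is within $\kappa/8$ of the true value throughout $[-2M^2,2M^2]^k$.

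For each $i$, use Fact \ref{fact:gls} to minimize the empirical version of $R(\bc)+R(\bc+\mathbf 1_i)-2R(0)$ over $[-M^2,M^2]^k$, up to an additive $\kappa/2$. By Lemma \ref{lem:dc}, the resulting $\bc$ has $R(\bc)+R(\bc+\mathbf 1_i)\le3\kappa$. Let $\hat f_i$ be $\psi_{\bc+\mathbf 1_i}-\psi_\bc$, evaluated to within $\kappa$. Since $H\succeq\lambda I$, the envelopes are $\poly(M/\epsilon)$-Lipschitz in $\x$, so it suffices to read the inputs to inverse polynomial precision. By \eqref{eq:l1},
\[
\E|\hat f_i(\x)-f_i(\x)|\le3\kappa+4\kappa n+\kappa\le8\kappa n .
\]
Summing over $i\in[k]$ gives $\E\|\hat\f(\x)-\f(\x)\|_1\le8\kappa n^2=\epsilon$.
\end{proof}

\end{document}
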